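# On the Unavoidable Sensitivity of Dynamics for Quasi-Strongly Monotone Variational Inequalities with Non-Convex Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time Korpelevich dynamics solve a Lipschitz non-monotone variational inequality (VI) exponentially fast, or in a fixed time, when the mapping is quasi-strongly monotone relative to a nearest solution. The solution reached depends on the initial point. We determine how regular this dependence can be made, in terms of the ratio $\kappa$ of the Lipschitz constant to the monotonicity constant. We first show that, for the Korpelevich dynamics, it is Hölder continuous on bounded sets with exponent $1/(1+2\kappa)$. Then, for every large $\kappa$, we construct such a VI in $\mathbb R^7$ for which no map that sends points to solutions and fixes the solutions has a Hölder exponent above $C/\kappa$, where $C$ is an absolute constant. The obstruction is the shape of the solution set, so it applies even to methods designed with complete knowledge of the problem. On this VI, a method that fixes the solutions, and whose trajectories separate at an exponential rate of at most $\Lambda$, has a worst-case convergence rate $O(\Lambda/\kappa)$ and cannot converge in a fixed time. Finally, we characterize the solution sets of this class of VIs and show that, for every $\kappa>1$, Lipschitz dependence can be impossible in the plane.

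## 1. Introduction

Fixed-time stability [1] asks that a dynamical system reach its target within a time that is bounded over all initial states. It has been used to design dynamics for VIs [2]. Recently, Arefizadeh, Garg, and Nedić [3] established exponential and fixed-time stability of Korpelevich dynamics for a class of non-monotone VIs. They relax the quasi-strong monotonicity assumption of [4], which concerns a unique solution, by imposing it at each point only relative to a nearest solution. The solution set may then be non-convex.

Any settling time can be shortened by increasing a gain, so the limits of these results must be sought in quantities that do not depend on the speed. One such quantity is the *terminal map*, which sends the initial point to the solution reached. Its modulus of continuity tells us how precisely the initial point must be known in order to reproduce the answer. For a convex solution set, some fixed-time stable dynamic has a non-expansive terminal map, whatever the condition number. We ask what can be achieved under the assumption of [3].

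Lower bounds for related problems [5, 6] restrict the method to an oracle and say nothing once the problem is known. Sensitivity to initialization has been studied for convex minimization [7]. For $C^2$ objectives, the Polyak–Łojasiewicz inequality forces the minimizers to form a manifold [8], which rules out the local obstruction found here. Hölder retractions obtained as limits of Lipschitz maps are familiar in fixed point theory [9], and our upper bound uses the same interpolation. We are not aware of a matching lower bound. Our construction borrows the exponential growth of homology classes under a hyperbolic torus map, which also underlies entropy bounds [10] and the isoperimetry of Sol geometry [11].

Let $\kappa$ be the condition number in the assumption of [3], restated below as Assumption 1. The paper makes three contributions for this class.

(1) *Korpelevich dynamics.* For every stepsize allowed in [3], the terminal map is Hölder continuous on bounded sets with exponent $1/(1+2\kappa)$ (Theorem 1).

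(2) *Arbitrary solvers.* For large $\kappa$, we construct a VI in $\mathbb R^7$ with the following property for all small $\varepsilon$. Every map that returns $\varepsilon$-accurate solutions, and leaves the solutions nearly in place, sends some two inputs within $\varepsilon^{c\kappa}$ of each other to outputs more than $\varepsilon$ apart (Theorem 2). Here $c>0$ is an absolute constant. Hence, the exponent in (1) is optimal up to a constant factor. The VI mapping is Lipschitz continuous but not differentiable.

(3) *Admissible solution sets.* We give a geometric condition that is necessary and sufficient for a closed set to be a solution set in this class (Theorem 3). It yields planar examples without a Lipschitz terminal map for every $\kappa>1$ (Example 1).

Section 2 fixes the setting. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats convergence rates and admissible solution sets, and Section 6 concludes.

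## 2. Problem Statement and Preliminaries

*Notations*: The norm $\|\cdot\|$ is Euclidean, $B(p,s)$ is the closed ball with center $p$ and radius $s$, and $\Pi_K$ is the projection on a closed convex set $K$. We write $D^*$ for the upper right-hand time derivative and $T_pM$ for the tangent space of a manifold $M$ at $p$. For the nonempty closed set $S$ under consideration, $d(x)=\operatorname{dist}(x,S)$, and $S(x)$ is the set of points of $S$ nearest to $x$.

A point $v\in K$ solves VI$(K,F)$ if $\langle F(v),x-v\rangle\ge0$ for all $x\in K$. When $K=\mathbb R^m$, the solutions are the zeros of $F$. We work under the hypotheses of [3, Theorems 4 and 5].

**Assumption 1.** The set $K\subseteq\mathbb R^m$ is closed and convex, $F:K\to\mathbb R^m$ is $L$-Lipschitz, and the solution set $S$ is nonempty. For some $\eta\in(0,L]$, every $x\in K$ has a point $v\in S(x)$ with
$$\langle F(x)-F(v),x-v\rangle\ge\eta\,d(x)^2. \tag{1}$$

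We call $\kappa=L/\eta$ the condition number. Solutions satisfy $v=\Pi_K[v-\alpha F(v)]$ for all $\alpha>0$. Hence, as in [3, Lemma 9(a)], the point $v$ in (1) satisfies
$$\|\Pi_K[x-\alpha F(x)]-v\|^2\le(1-2\alpha\eta+\alpha^2L^2)\,d(x)^2. \tag{2}$$

**Definition 1. Retraction:** A map $P:K\to S$ is a retraction if $P(v)=v$ for all $v\in S$. A map $P$ is $\gamma$-Hölder on a set if $\|P(x)-P(x')\|\le C\|x-x'\|^\gamma$ on that set for some $C$.

If a method converges to a solution, and stays at a solution when started there, then its terminal map is a retraction. Some requirement of the second kind is necessary, since otherwise a method with full knowledge could always return the same solution. Our goal is to find the best Hölder exponent of a retraction that Assumption 1 guarantees.

**Remark 1.** Suppose that $S$ is convex. The gradient flow of the convex function $d^{3/2}+d^3$ is non-expansive and satisfies $\dot d=-\frac32d^{1/2}-3d^2$. It therefore converges in a fixed time, with terminal map $\Pi_S$. Any obstruction must come from non-convexity.

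## 3. Korpelevich Dynamics

The dynamic proposed in [3] is
$$\dot y=\Pi_K[x-\alpha F(x)]-y,\qquad \dot x=\Pi_K[x-\alpha F(y)]-x. \tag{3}$$
Its right-hand side is Lipschitz, and $K\times K$ is positively invariant [3, Lemma 3]. The fixed-time dynamic of [3] multiplies both equations by one scalar function, which is positive and continuous away from the equilibria. This changes only the speed along the orbits, so the next result covers both dynamics.

**Theorem 1.** *Let Assumption 1 hold, and let $0<\alpha\le\min\{\eta/L^2,1/(2L)\}$. For every initial state $z\in K\times K$, the trajectory $x(t)$ of (3) converges to a point $P(z)\in S$, and $P(v,v)=v$ for $v\in S$. The map $P$ is Hölder on bounded sets with exponent $\gamma=1/(1+2\kappa)$.*

*Proof.* Let $\lambda=\alpha\eta/2\le1/4$, and use the norm $|z|=\max\{\|x\|,\|y\|\}$ for $z=(x,y)$. The system has the form $\dot z=G(z)-z$, where $G$ is $(1+\alpha L)$-Lipschitz in this norm. Grönwall's inequality, applied to $e^t|z(t)-z'(t)|$ for two trajectories, gives
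$$|z(t)-z'(t)|\le e^{2\kappa\lambda t}|z(0)-z'(0)|. \tag{4}$$

The point $u=\Pi_K[x-\alpha F(y)]$ is within $\frac12\|x-y\|$ of $\Pi_K[x-\alpha F(x)]$. Subtracting the equations in (3), we obtain $D^*\|x-y\|\le-\frac12\|x-y\|$. The factor in (2) is at most $1-2\lambda\le(1-\lambda)^2$, so
$$\|u-v\|\le(1-\lambda)d(x)+\tfrac12\|x-y\|.$$
Since $x+s\dot x-v=(1-s)(x-v)+s(u-v)$, it follows that $D^*d(x)\le-\lambda d(x)+\frac12\|x-y\|$. Thus, $V(z)=d(x)+2\|x-y\|$ satisfies
$$D^*V\le-\lambda V,\qquad \|\dot x\|\le2V. \tag{5}$$
Consequently, $x(t)$ converges to some $P(z)\in S$, with $\|x(t)-P(z)\|\le(2/\lambda)V(z)e^{-\lambda t}$. In particular, $P(v,v)=v$.

Let $\delta=|z-z'|>0$ and $R\ge\max\{V(z),V(z'),\delta\}$. By (4), for all $t\ge0$,
$$\|P(z)-P(z')\|\le\delta e^{2\kappa\lambda t}+(4/\lambda)Re^{-\lambda t}.$$
Choosing $e^{\lambda t}=(R/\delta)^\gamma$ gives the bound $(1+4/\lambda)R^{1-\gamma}\delta^\gamma$. ∎

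## 4. Arbitrary Solvers

Our solution set contains a thin horn whose cross-sections are tori. A narrow gap separates the horn from all other solutions, except at its tip. A loop around the horn can therefore be contracted within the solution set only by passing through the tip. Each time the cross-section shrinks by a constant factor, the number of times the loop winds around it grows by a factor $e^{\Omega(\kappa)}$.

### 4.1 The Solution Set

Let $\mathbb T$ be the set of sequences $w=(w_k)_{k\in\mathbb Z}$ of complex numbers of modulus one such that
$$w_{k+1}=w_kw_{k-1}\qquad\text{for all }k.$$
This is a two-dimensional torus, and any two consecutive entries are smooth global coordinates on it. Fix a smooth function $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-\frac54,\frac54]$ and vanishes outside $(-\frac32,\frac32)$. Define $\Psi:\mathbb R\times\mathbb T\to\mathbb C^3$ by
$$\Psi_j(\tau,w)=\sum_{k\equiv j\ (\mathrm{mod}\ 3)}\beta(\tau-k)\,w_k,\qquad j=0,1,2.$$
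Each sum has at most one nonzero term. Reading the indices of $\Psi$ modulo 3, we have
$$\Psi_k(\tau,w)=w_k,\quad\Psi_{k+1}(\tau,w)=w_{k+1}\qquad\text{for }k-\tfrac14\le\tau\le k+\tfrac54. \tag{6}$$
Hence, $(\tau,w)\mapsto(\tau,\Psi(\tau,w))$ is a proper smooth embedding into $\mathbb R\times\mathbb C^3=\mathbb R^7$. Its image $M_0$ is invariant under $\tau\mapsto\tau+3$, because a shift of the indices preserves $\mathbb T$.

For $0<\nu\le1/50$, let
$$H(\tau,\xi)=e^{-\nu\tau}(1/\nu,\xi),\qquad M=H(M_0).$$
Let $e_0$ be the first coordinate vector, and put $\ell(x)=\nu\langle e_0,x\rangle$. The map $H$ is a diffeomorphism onto $\{\ell>0\}$, and the closure of the horn $M$ is $M\cup\{0\}$. We call $\tau$ the *level* of the point $p=H(\tau,\xi)$, so that $\ell(p)=e^{-\nu\tau}$.

The following lemma controls the geometry of $M$ at the scale $\ell$, uniformly in $\nu$.

**Lemma 1.** *There is a constant $A\ge1$, independent of $\nu$, and a tangent vector field $E$ on $M$ such that, for all $p,q\in M$:*

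*(a) $H^{-1}$ is $(2/\ell(p))$-Lipschitz on $B(p,\ell(p))$;*

*(b) $\operatorname{dist}(q-p,T_pM)\le A\|p-q\|^2/\ell(p)$;*

*(c) $\langle E(p),e_0\rangle=1$, $\|E(p)\|\le A$, and $\|E(p)-E(q)\|\le A\|p-q\|/\ell(p)$.*

*Proof.* The proof is given in Appendix A.1. ∎

We set
$$r=\frac1{32A},\qquad a=r\nu,\qquad\rho(x)=r\ell(x),\qquad h(x)=\operatorname{dist}(x,M).$$
Note that $\nabla\rho=ae_0$ and $a\le1/1600$. The gap and the solution set are
$$\Omega=\{x\mid0<h(x)<\rho(x)\},\qquad S=\mathbb R^7\setminus\Omega.$$
We also use the open set $U=\{h<2\rho\}$. A vector $n$ is called a *short normal* at $p\in M$ if $n\perp T_pM$ and $\|n\|\le8\rho(p)$.

**Lemma 2.** *(a) If $n$ and $n'$ are short normals at $p$ and $q$, then*
$$h(p+n)=\|n\|,\qquad\|p-q\|\le2\|(p+n)-(q+n')\|.$$

*(b) Each $x\in U$ has a unique nearest point $\Pi_M[x]$ in $M$. We have $\rho(\Pi_M[x])\ge\rho(x)/2$, and $N(x)=x-\Pi_M[x]$ is a short normal. The map $\Pi_M$ is 2-Lipschitz on $U$, and $h$ is $C^1$ on $U\setminus M$ with $\nabla h=N/h$.*

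*(c) For $p\in M$, the ball $B_p=B(p,\rho(p)/2)$ satisfies $B_p\subset U$ and $B_p\cap S\subset M$.*

*Proof.* (a) Lemma 1(b) gives $|\langle n,q-p\rangle|\le\frac14\|p-q\|^2$ for every $q\in M$. Thus $\|p+n-q\|^2\ge\|n\|^2$, which proves the equality. Using the same bound for $n'$, we get
$$\langle(p+n)-(q+n'),p-q\rangle\ge\tfrac12\|p-q\|^2,$$
which proves the inequality.

(b) A point $p$ nearest to $x$ in $M\cup\{0\}$ has $\rho(p)\ge\rho(x)-ah(x)\ge\rho(x)/2>0$. Hence $p\in M$, and $x-p$ is a short normal. Part (a) gives uniqueness and the Lipschitz bound. A distance function is $C^1$, with the stated gradient, on any open set where it is positive and nearest points are unique [12, Theorem 4.8].

(c) On $B_p$, we have $h\le\rho(p)/2<\rho$. ∎

### 4.2 The Mapping

Define $F=0$ on $S$, and on $\Omega$ let
$$F(x)=\Big(1-\frac{h(x)}{\rho(x)}\Big)G(x),\qquad G(x)=h(x)E(\Pi_M[x])+\frac a4N(x). \tag{7}$$
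The direction $-F$ points along the gap toward the tip. Since the gap narrows, moving in this direction brings both of its walls closer.

**Lemma 3.** *The problem VI$(\mathbb R^7,F)$ has solution set $S$ and satisfies Assumption 1 with $L=6A$ and $\eta=a/12$.*

*Proof.* We first verify Lipschitz continuity. On $\Omega$, we have $\|G\|\le2Ah$. By Lemmas 1(c) and 2(b), the local Lipschitz constant of $G$ is at most
$$A+\frac{4Ah}{\ell}+\frac{3a}4\le2A,$$
and that of $h/\rho$ is at most $2/\rho$. Hence, the local Lipschitz constant of $F$ on $\Omega$ is at most $6A$. Moreover, $\|F\|\le2A\min\{h,\rho-h\}$, so $F$ is continuous across the boundary of $\Omega$. By cutting a segment at its first and last points in $S$, if it has any, we see that $F$ is $6A$-Lipschitz on $\mathbb R^7$.

Now fix $x\in\Omega$ and $v\in S(x)$. Let $q=\Pi_M[x]$, and write $h,\rho,d,N$ for the values at $x$. Clearly $d\le h$. By Lemma 2(a), the point
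$$\bar x=x+2(\rho-h)N/h=q+(2\rho-h)N/h$$
has $h(\bar x)=2\rho-h\ge\rho+2a(\rho-h)\ge\rho(\bar x)$. Thus $\bar x\in S$ and $d\le2(\rho-h)$. Therefore,
$$\Big(1-\frac h\rho\Big)h=\Big(\frac1h+\frac1{\rho-h}\Big)^{-1}\ge\frac d3. \tag{8}$$
We next show, in two cases, that
$$\langle G(x),x-v\rangle\ge\frac a4\,hd. \tag{9}$$

*Case $h(v)=0$.* Here $v=q$, $d=h$, and $x-v=N\perp E(q)$. Thus, (9) holds with equality.

*Case $h(v)>0$.* The point $v$ lies on the boundary of $\Omega$, so $h(v)=\rho(v)$. Near $v$, the set $S$ is given by the $C^1$ constraint $h(\cdot)-\rho(\cdot)\ge0$. Let $p=\Pi_M[v]$ and $n=\nabla h(v)$. The constraint gradient $n-ae_0$ is nonzero, so the optimality of $v$ gives
$$v-x=s(n-ae_0),\qquad\frac d{1+a}\le s\le\frac d{1-a}. \tag{10}$$
Both $s$ and $h(v)$ lie in $[0,2\rho]$. Also $\|p-x\|\le3\rho$, so $\rho(p)\ge\rho/2$. Hence, $(h(v)-s)n$ is a short normal at $p$. By (10),
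$$(q+N)-\big(p+(h(v)-s)n\big)=sa\,e_0.$$
Lemma 2(a) yields $\|p-q\|\le2sa\le8a\rho(p)$, and then Lemma 1(c) yields $\|E(p)-E(q)\|\le8Ara=a/4$. Since $E(p)\perp n$, relation (10) also gives $\langle E(p),x-v\rangle=sa\ge\frac34ad$. Consequently,
$$\langle G(x),x-v\rangle\ge h\Big(\frac34-\frac14-\frac14\Big)ad,$$
which is (9).

Combining (8) and (9), we obtain $\langle F(x),x-v\rangle\ge ad^2/12$. This proves (1) and shows that $F$ has no zeros in $\Omega$. ∎

### 4.3 Sensitivity Lower Bound

We use initial points in the flat disc
$$\Delta=\{(1/\nu,1,\zeta,\zeta)\mid\zeta\in\mathbb C,\ |\zeta|\le1\},$$
which has radius $\sqrt2$. Its rim $|\zeta|=1$ lies in $M$ at level 0 and corresponds to the sequences with $w_0=1$ and $w_1=w_{-1}=\zeta$. For these sequences,
$$w_k=\zeta^{f_k}, \tag{11}$$
where $f_0=0$, $f_1=1$, and $f_{k+1}=f_k+f_{k-1}$ are the Fibonacci numbers.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $\kappa\ge5/c$, one can choose $\nu$ so that the VI of Lemma 3 has condition number $\kappa$ and:*

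*(a) Let $0<\varepsilon\le\varepsilon_0$, and let $P:\Delta\to\mathbb R^7$ be any map, continuous or not, such that $d(P(x))\le\varepsilon$ on $\Delta$ and $\|P(x)-x\|\le\varepsilon_0$ on the rim. Then there are $x,x'\in\Delta$ with*
$$\|x-x'\|\le\varepsilon^{c\kappa},\qquad\|P(x)-P(x')\|>\varepsilon.$$

*(b) If $\gamma>1/(c\kappa)$, then no retraction onto $S$ is $\gamma$-Hölder on $\Delta$, or on any neighborhood of the origin.*

*Proof.* Lemma 3 gives $L/\eta=2304A^2/\nu$. We take
$$\nu=\frac{2304A^2}\kappa,\qquad c=\frac1{23040A^2},\qquad\varepsilon_0=\Big(\frac r{12}\Big)^2.$$
Then $c\kappa=1/(10\nu)$ and $\nu\le1/50$.

(a) Let $\delta=\varepsilon^{c\kappa}\le\varepsilon$. To reach a contradiction, suppose that $\|P(x)-P(x')\|\le\varepsilon$ whenever $\|x-x'\|\le\delta$.

*Step 1: a piecewise affine approximation.* Parametrize $\Delta$ by the map $\phi:[-1,1]^2\to\Delta$ with $\zeta=u\|u\|_\infty/\|u\|$, where $\zeta=0$ for $u=0$. This map is $2\sqrt2$-Lipschitz and sends the boundary of the square once around the rim. Let $n=\lceil8/\delta\rceil\le9/\delta$. Divide the square into $n^2$ equal squares, and cut each into two triangles.

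For each vertex $u$, choose $Q(u)\in S$ within $\varepsilon$ of $P(\phi(u))$, and extend $Q$ affinely over each triangle. The image of a triangle under $\phi$ has diameter at most $\delta$, so its image under $Q$ has diameter at most $3\varepsilon$.

*Step 2: a winding number.* Let $k$ be the largest integer with $e^{-\nu k}\ge12\varepsilon/r$. Since $12\varepsilon/r\le r/12$, we have $k\ge1$. Define a continuous map $\omega$ from $U$ to the unit circle by
$$\omega(x)=w_k,\qquad\text{where }\Pi_M[x]=H(\tau,\Psi(\tau,w)).$$
Call a vertex $u$ an *anchor* if $p=Q(u)$ lies in $M$ at a level of at most $k$. In that case, $B_p$ has radius at least $6\varepsilon$. Call a triangle *marked* if one of its vertices is an anchor. By Lemma 2(c), $Q$ maps a marked triangle into $U$ and maps all its vertices into $M$.

For $u$ on the boundary of the square, comparison with an adjacent boundary vertex gives
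$$\|Q(u)-\phi(u)\|\le3\varepsilon+\varepsilon+\varepsilon_0+\delta\le6\varepsilon_0\le r/2.$$
Since $\ell(\phi(u))=1$, this means that $Q(u)\in B_{\phi(u)}$. By Lemmas 2(c) and 1(a), every boundary vertex is mapped into $M$ at a level of at most $r$, so it is an anchor. Moreover, the straight-line homotopy between the boundary loops of $Q$ and $\phi$ stays in $U$. By (11), the argument of $\omega\circ Q$ therefore increases by $2\pi f_k$ around the boundary of the square.

*Step 3: counting edges.* Call an edge a *frontier edge* if it separates a marked triangle from an unmarked one. Its endpoints are not anchors, so it lies opposite the anchor of the marked triangle. In particular, there are at most $2n^2$ frontier edges.

Consider one of them, and let $p$ be the image of the opposite anchor. For every $x$ on the image of the edge, $\|\Pi_M[x]-p\|\le6\varepsilon$. By Lemma 1(a),
$$\|H^{-1}(\Pi_M[x])-H^{-1}(p)\|\le\frac{12\varepsilon}{\ell(p)}\le r\le\frac1{32}.$$
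The images of the endpoints have levels above $k$, whereas $p$ has a level of at most $k$. Hence, $p$ and all these points $\Pi_M[x]$ have levels within $1/16$ of $k$. At these levels, (6) shows that $w_k$ is one of the complex coordinates of $H^{-1}$. Thus $|\omega(x)-\omega(p)|\le1/32$, and the argument of $\omega\circ Q$ changes by less than $\pi$ along the edge.

The total change of argument around a marked triangle is zero, since $\omega\circ Q$ is continuous on the whole triangle. When we sum over the marked triangles, only the boundary of the square and the frontier edges remain. Therefore $2\pi f_k\le2n^2\pi$, and
$$f_k\le n^2\le81\,\varepsilon^{-0.2/\nu}. \tag{12}$$
On the other hand, the maximality of $k$ gives $e^{-\nu(k+1)}<12\varepsilon/r\le\sqrt\varepsilon$. Hence,
$$f_k\ge\Big(\frac{1+\sqrt5}2\Big)^{k-2}\ge\frac15e^{0.48(k+1)}\ge\frac15\varepsilon^{-0.24/\nu}.$$
Together with (12), this gives $\varepsilon^{-0.04/\nu}\le405$. That is impossible, because $0.04/\nu\ge2$ and $\varepsilon\le384^{-2}$.

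(b) A retraction satisfies the hypotheses of (a) for every $\varepsilon\le\varepsilon_0$. If it is $\gamma$-Hölder on $\Delta$, then $\varepsilon<C\varepsilon^{c\kappa\gamma}$ for all such $\varepsilon$, so $c\kappa\gamma\le1$.

For the local statement, note that the dilations by $s=e^{-3\nu j}$, $j\in\mathbb Z$, preserve $M$ and hence $S$. If a retraction $P$ is $\gamma$-Hölder near the origin, then for large $j$ the retraction $x\mapsto P(sx)/s$ is $\gamma$-Hölder on $\Delta$. ∎

The example extends to any dimension $m\ge7$ through the mapping $(x,u)\mapsto(F(x),Lu)$, whose solution set is $S\times\{0\}$. Thus, in each such dimension, the best Hölder exponent guaranteed by Assumption 1 is $\Theta(1/\kappa)$, and the dynamics of [3] attain this order.

## 5. Discussion

### 5.1 Convergence Rates

Theorem 2 also limits the speed of any method whose trajectories separate at a bounded exponential rate. Let $\Phi_t(x)$ be the output at time $t$ of a method started at $x$. The time may be continuous or discrete.

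**Corollary 1.** *Consider the VI of Theorem 2. Suppose that $\Phi_t$ fixes the rim of $\Delta$ and is $Ce^{\Lambda t}$-Lipschitz on $\Delta$, where $C,\Lambda>0$. If $0<\varepsilon\le\varepsilon_0$ and $d(\Phi_t(x))\le\varepsilon$ for all $x\in\Delta$, then*
$$\Lambda t\ge(c\kappa-1)\ln(1/\varepsilon)-\ln C.$$
*In particular, the method cannot converge uniformly on $\Delta$ at an exponential rate above $\Lambda/(c\kappa-1)$, and it cannot converge in a fixed time.*

*Proof.* Theorem 2(a) gives $\varepsilon<Ce^{\Lambda t}\varepsilon^{c\kappa}$. The last claims follow by letting $\varepsilon\to0$. ∎

The Lipschitz hypothesis holds for every system $\dot z=f(t,z)$ with
$$\langle f(t,z)-f(t,z'),z-z'\rangle\le\Lambda\|z-z'\|^2,$$
and for every iteration with $e^\Lambda$-Lipschitz updates, provided that the initialization and the output map are Lipschitz. The state may have any dimension, and the design may depend on $F$ in any way. For methods that fix the solutions, momentum and preconditioning therefore cannot reduce the ratio of the separation rate to the convergence rate below order $\kappa$. By (4) and (5), the dynamic (3) achieves the ratio $2\kappa$. There is no conflict with the fixed-time result of [3], whose right-hand side is not Lipschitz.

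### 5.2 Admissible Solution Sets

For a nonempty closed set $S\subseteq\mathbb R^m$, let $\mu(S)$ be the largest $\mu\in[0,1]$ such that
$$\operatorname{dist}(y,\operatorname{conv}S(y))\ge\mu\,d(y)\qquad\text{for all }y\in\mathbb R^m.$$
In the terminology of [13], $\mu(S)>0$ means that $S$ has infinite $\mu$-reach for some $\mu>0$. Michael's paraconvexity [14] is a closely related notion. This condition describes exactly the solution sets allowed by Assumption 1.

**Theorem 3.** *(a) Under Assumption 1, $\mu(S)\ge1/(16\kappa)^2$.*

*(b) Every nonempty closed set $S\subseteq\mathbb R^m$ with $\mu=\mu(S)>0$ is the solution set of an unconstrained VI that satisfies Assumption 1 with $\kappa=4/\mu^2-3$.*

*Proof.* Part (a) is proved in Appendix A.2. For (b), we apply Minty's parametrization [15] to Asplund's convex function [16]
$$\varphi(y)=\max_{v\in S}\big\{\langle y,v\rangle-\tfrac12\|v\|^2\big\},\qquad\partial\varphi(y)=\operatorname{conv}S(y).$$
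This amounts to a Lasry–Lions regularization [17] of $d^2$. For each $x$, there is a unique pair $(y,q)$ with $q\in\partial\varphi(y)$ and $y+q=2x$, where $y$ is the proximal point of $2x$. Define $F(x)=y-x=x-q$. This mapping vanishes on $S$. It is 1-Lipschitz, since the monotonicity of $\partial\varphi$ gives
$$\|F(x)-F(x')\|^2=\|x-x'\|^2-\langle y-y',q-q'\rangle\le\|x-x'\|^2.$$
For $v\in S(x)\subseteq\partial\varphi(x)$, monotonicity also gives $\langle y-x,q-v\rangle\ge0$. Hence,
$$\langle F(x),x-v\rangle\ge\|F(x)\|^2.$$

Write $q$ as a convex combination $\sum_i\theta_iv_i$ of points in $S(y)$, and let $\sigma^2=\sum_i\theta_i\|v_i-q\|^2$. Averaging the squared distances to the points $v_i$, we find
$$d(y)^2=4\|F(x)\|^2+\sigma^2,\qquad d(x)^2\le\|F(x)\|^2+\sigma^2.$$
Since $\mu\,d(y)\le\|y-q\|=2\|F(x)\|$, we obtain $d(x)^2\le(4/\mu^2-3)\|F(x)\|^2$. Thus, $F$ vanishes only on $S$, and (1) holds with $\eta=(4/\mu^2-3)^{-1}$. ∎

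When $\kappa=1$, relation (2) with $\alpha=1/L$ shows that $x\mapsto\Pi_K[x-F(x)/L]$ is a 2-Lipschitz retraction. The classical von Koch arcs show that no larger condition number guarantees a Lipschitz retraction.

**Example 1.** Let $0<\vartheta\le1/20$. Start with a solid isosceles triangle with base $[0,1]\times\{0\}$ and base angles $\vartheta$. Replace it by its two *children*, the similar triangles inside it whose bases are its two legs, and repeat. Generation $j$ is a chain of $2^j$ triangles with bases of length $(2\cos\vartheta)^{-j}$. Only consecutive triangles meet, and they share just a base endpoint. The chains decrease to an arc $S$. Within each triangle, the arc joins the base endpoints. Hence, every point of a triangle with base length $b$ is within $\frac b2\tan\vartheta$ of $S$.

Let $p\ne q$ be points of $S$, and let $o$ be the apex of the smallest triangle containing both. The two points lie in different children, so the angle $poq$ is at least $\pi-4\vartheta$. Their midpoint is therefore within $\frac12\|p-q\|\tan2\vartheta$ of $[p,o]\cup[o,q]$.

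Consider the smallest triangle that contains $p$ and has $o$ as a base endpoint. The point $p$ lies in its child farther from $o$, so its base length is at most $2\|p-o\|\le2\|p-q\|$. Thus, every point of $[p,o]$ is within $\|p-q\|\tan\vartheta$ of $S$. The same holds for $[o,q]$, and so
$$d\big((p+q)/2\big)\le\|p-q\|\tan2\vartheta.$$
If $p,q\in S(y)$ and $\|p-q\|=2s\,d(y)>0$, the triangle inequality gives $1\le\sqrt{1-s^2}+2s\tan2\vartheta$, so $s\le4\tan2\vartheta$. This bounds the diameter of $S(y)$ and yields $\mu(S)\ge1-8\tan2\vartheta$. Given any $\kappa>1$, Theorem 3(b) thus makes $S$ a solution set with condition number at most $\kappa$, once $\vartheta$ is small.

A $\gamma$-Hölder retraction maps the original base to a path in $S$ joining its endpoints. The first visits of this path to the $2^j+1$ base endpoints of generation $j$ occur in order, and some two consecutive visits are at most $2^{-j}$ apart. Hence $(2\cos\vartheta)^{-j}\le C2^{-\gamma j}$ for all $j$, which forces $\gamma\le\log_2(2\cos\vartheta)<1$.

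## 6. Conclusion

For Lipschitz VIs that are quasi-strongly monotone relative to a nearest solution, the best guaranteed Hölder exponent of a retraction onto the solution set is of order $1/\kappa$ in every dimension $m\ge7$. The Korpelevich dynamics of [3] attain this order, and complete knowledge of the problem does not improve it. We have also characterized the solution sets of this class.

The constants have not been optimized, and the lower bound concerns worst-case pairs of initial points. It remains open to find the smallest dimension in which the optimal exponent tends to zero with growing $\kappa$.

## References

[1] A. Polyakov. Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Automat. Control*, 57, 2012.

[2] K. Garg, M. Baranwal, R. Gupta, and M. Benosman. Fixed-time stable proximal dynamical system for solving MVIPs. *IEEE Trans. Automat. Control*, 68, 2023.

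[3] S. Arefizadeh, K. Garg, and A. Nedić. On fixed-time stability of continuous dynamics for non-monotone variational inequalities. arXiv:2606.21573, 2026.

[4] S. Zhang, S. Choudhury, S. U. Stich, and N. Loizou. Communication-efficient gradient descent-accent methods for distributed variational inequalities: Unified analysis and local updates. arXiv:2306.05100, 2023.

[5] C. Guille-Escuret, B. Goujaud, A. Ibrahim, and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342, 2022.

[6] U. Jang and E. K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.

[7] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. *NeurIPS*, 2022.

[8] Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.

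[9] A. Wiśnicki. Hölder continuous retractions and amenable semigroups of uniformly Lipschitzian mappings in Hilbert spaces. *Topol. Methods Nonlinear Anal.*, 43, 2014.

[10] A. Manning. Topological entropy and the first homology group. In *Dynamical Systems, Warwick 1974*. Springer, 1975.

[11] D. B. A. Epstein et al. *Word Processing in Groups*. Jones and Bartlett, 1992.

[12] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93, 1959.

[13] F. Chazal, D. Cohen-Steiner, and A. Lieutier. A sampling theory for compact sets in Euclidean space. *Discrete Comput. Geom.*, 41, 2009.

[14] E. Michael. Paraconvex sets. *Math. Scand.*, 7, 1959.

[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

[16] E. Asplund. Čebyšev sets in Hilbert space. *Trans. Amer. Math. Soc.*, 144, 1969.

[17] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

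## Appendix A. Proofs of Auxiliary Results

### A.1 Proof of Lemma 1

Regard $X=\partial_\tau\Psi$ as a smooth function on $M_0$. It is invariant under $\tau\mapsto\tau+3$, and $(1,X)$ is tangent to $M_0$. There is a constant $A_0$ such that, for all $p',q'\in M_0$,
$$\|X(p')\|\le A_0,\qquad\|X(p')-X(q')\|\le A_0\|p'-q'\|,$$
$$\operatorname{dist}(q'-p',T_{p'}M_0)\le A_0\|p'-q'\|^2.$$
Indeed, by periodicity we may take $p'$ in a compact part of $M_0$. The bounds hold for nearby points because $M_0$ is smoothly embedded, and they extend to the other pairs after increasing $A_0$. Neither $M_0$ nor $A_0$ depends on $\nu$.

The Jacobian of $H$ is $e^{-\nu\tau}J(\xi)$, where
$$J(\xi)=\begin{bmatrix}-1&0\\-\nu\xi&\mathbb I\end{bmatrix},\qquad J(\xi)^{-1}=J(\xi),\qquad\|J(\xi)\|\le1+\nu\|\xi\|.$$
On $M_0$, we have $\|\xi\|\le\sqrt3$. A point $H(\tau,\xi)\in B(p,\ell(p))$ therefore has $e^{-\nu\tau}\ge(1-\nu)\ell(p)$ and $\|\xi\|\le(1+\sqrt3)/(1-\nu)\le3$. On this ball, the Jacobian of $H^{-1}$ has norm at most $2/\ell(p)$, which proves (a).

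For $p=H(p')$ with $p'=(\tau,\xi)\in M_0$, define
$$E(p)=-J(\xi)(1,X(p'))=(1,\nu\xi-X(p')).$$
This vector is tangent to $M$, has first coordinate 1, and has norm at most $A_0+2$. Let $A=8A_0+4$. If $\|p-q\|>\ell(p)$, then (b) and (c) are immediate.

Otherwise, $q'=H^{-1}(q)$ satisfies $\|p'-q'\|\le2\|p-q\|/\ell(p)$ by (a). The bound $\|E(p)-E(q)\|\le(A_0+1)\|p'-q'\|$ then gives (c). On the segment $[p',q']$, the second derivative of $H$ has norm at most $4\nu e^{-\nu\tau}\le\ell(p)$. By Taylor's formula,
$$\operatorname{dist}(q-p,T_pM)\le(2A_0+1)\,\ell(p)\,\|p'-q'\|^2\le A\|p-q\|^2/\ell(p),$$
which is (b). ∎

### A.2 Proof of Theorem 3(a)

Let $y\notin S$. Replacing $K$ by $K/b$ and $F(x)$ by $F(bx)/b$, for $b>0$, preserves $L$ and $\eta$, so we may assume that $d(y)=1$. Let $q=\sum_i\theta_iv_i$ be a convex combination of points in $S(y)$. Suppose that $\|y-q\|<1/(16\kappa)^2$, and choose $0<s<1/(16\kappa)$ with $\|y-q\|\le s^2$.

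Let $x_i=(1-s)q+sv_i\in K$, and let $u_i\in S(x_i)$ satisfy (1). The affine function $g(z)=\|z-u_i\|^2-\|z-v_i\|^2$ has $g(y)\ge0$, so $g(q)\ge-2s^2\|u_i-v_i\|$. Since
$$0\ge g(x_i)=(1-s)g(q)+s\|u_i-v_i\|^2,$$
we get $\|u_i-v_i\|\le2s$. We also have $\|q-v_i\|\le1+s^2$, $\|x_i-q\|\le2s$, and $d(x_i)^2\ge(1-s-s^2)^2\ge5/8$. By (1) and Lipschitz continuity,
$$\tfrac58\eta\le\langle F(x_i)-F(u_i),x_i-u_i\rangle\le\langle F(q)-F(v_i),q-v_i\rangle+4Ls(2+2s^2+4s).$$
The last term is at most $10Ls$. Since $q\in K$ and each $v_i$ is a solution,
$$\sum_i\theta_i\langle F(q)-F(v_i),q-v_i\rangle=-\sum_i\theta_i\langle F(v_i),q-v_i\rangle\le0.$$
Averaging over $i$ gives $\frac58\eta\le10Ls$, which contradicts $s<1/(16\kappa)$. ∎
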